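\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{float}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\beps}{\bar\varepsilon}
\newcommand{\tz}{\tilde z}
\newcommand{\inner}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Attaining the accelerated gradient and cutting-plane\\ complexities simultaneously}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the minimization of $f+h$ over $\R^n$, where $f$ is convex and $L$-smooth, $h$ is convex and $M$-Lipschitz, and each function is available only through its own first-order oracle. Given $L$, $M$, a bound $R$ on the distance to a minimizer, and $\beps\le MR$, we find an $\beps$-solution with $\cO(1+\sqrt{LR^2/\beps})$ calls to $f$ and $\cO(n\ln(1+M^2R^2/(n\beps^2)))$ calls to $h$. Neither bound depends on the other function. Among deterministic methods, the second is optimal in every dimension, and the first is optimal when $n\ge\sqrt{LR^2/\beps}$. The main tool is a bundle procedure that serves all proximal subproblems of an accelerated method with one cutting-plane budget. It also gives analogous bounds for strongly convex $f$ and for feasible sets given by a separation or linear optimization oracle. Only oracle calls are counted; the procedure uses the mean and covariance of truncated Gaussian distributions.
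\end{abstract}

\section{Introduction}\label{sec:intro}

Accelerated gradient methods and bundle methods are the standard tools for the smooth and the nonsmooth term, respectively, of the convex composite problem
\begin{equation}\label{eq:prob}
\phi_*:=\min_{x\in\R^n}\{\phi(x):=f(x)+h(x)\}.
\end{equation}
Here $f:\R^n\to\R$ is convex and $L$-smooth, $h:\R^n\to\R$ is convex and $M$-Lipschitz, and a minimizer $x_*$ lies within distance $R$ of a given point $x_0$. Each function has an oracle that returns its value and a subgradient. No proximal mapping is available. Let
\begin{equation}\label{eq:two}
K_f:=1+\sqrt{\frac{LR^2}{\beps}},\qquad N_h:=n\ln\left(1+\frac{M^2R^2}{n\beps^2}\right).
\end{equation}
If $h=0$, an $\beps$-solution can be found with $\cO(K_f)$ gradients \cite{nesterov83}. If $f=0$, the complexity is of order $N_h$, which is the subgradient bound $M^2R^2/\beps^2$ in high dimension and the cutting-plane bound $n\ln(MR/\beps)$ at high accuracy; see \cite{NY} and the recent work \cite{alldim}. We ask whether the sum can be minimized within both budgets at once.

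Methods that combine the two tools usually have two loops. Liang \cite{liang} shows that a restarted accelerated composite gradient (ACG) method and the proximal bundle method of \cite{LM21,LM24} follow one principle. They are instances of the accelerated hybrid proximal extragradient (A-HPE) framework \cite{MS} and of its non-accelerated version, HPE. Each proximal subproblem is solved to its own tolerance, and the inner method is then started afresh. The resulting bound is a product of an outer and an inner count. Such products cause no loss in dimension-free bounds. For example, the gradient sliding method of Lan \cite{lan} solves \eqref{eq:prob} with $\cO(K_f)$ calls to $f$ and $\cO(K_f+M^2R^2/\beps^2)$ calls to $h$. Later versions treat two smooth terms \cite{LO}, unknown parameters \cite{WOZL}, and strong convexity without restarts \cite{WXZ}.

For dimension-dependent bounds the product is costly. Solving each subproblem by a cutting-plane method \cite{vaidya,LSW} takes about $nK_f$ calls to $h$, up to a logarithm. Applying a cutting-plane method to $\phi$ itself takes about $n$ calls to $f$, however small $K_f$ is. Suppose for instance that $K_f\approx\sqrt n$ and $MR/\beps=n$. Then the bound for gradient sliding is $n^2$ calls to $h$, that for the nested method is $n^{3/2}\ln n$ calls to $h$, and that for the direct method is $n\ln n$ calls to $f$. The budgets in \eqref{eq:two} are $\sqrt n$ for $f$ and $n\ln n$ for $h$.

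Our main result, Theorem \ref{thm:main}, is that there is no trade-off. Given $L$, $M$, $R$ and $\beps\le MR$, problem \eqref{eq:prob} can be solved with $\cO(K_f)$ calls to $f$ and $\cO(N_h)$ calls to $h$. For $n\ge\sqrt{LR^2/\beps}$, this determines both deterministic oracle complexities up to absolute constants. To our knowledge, the two bounds were not known to be compatible, even up to logarithmic factors. We obtain similar results for smooth minimization with a separation oracle (Theorem \ref{thm:set}) and for strongly convex $f$ (Theorem \ref{thm:strong}). For a set of diameter $D$ with a linear optimization oracle and $V=LD^2/\beps\ge1$, Theorem \ref{thm:lmo} uses $\cO(\sqrt V)$ gradients and $\cO(\sqrt V+n\ln(1+V/n))$ linear optimizations, where conditional gradient sliding \cite{LZ} uses $\cO(V)$ of the latter.

All these results come from one change to the inexact proximal point principle: no individual subproblem has to be solved accurately. We keep a single bundle for the whole run and control only the sum of the subproblem errors, measured against a common point. The number of oracle calls enters this error bound with a negative sign (Theorem \ref{thm:AB}). The convergence proof of the outer method then also bounds the total number of inner steps.

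Several ingredients are known. Cuts through approximate centroids are from \cite{BV}. Following a path of exponentially tilted distributions is the idea of simulated annealing \cite{KV} and of the entropic barrier \cite{BE,AH}. The closest technique is that of Dong, Jiang, Lee, Padmanabhan and Ye \cite{DJLPY}, who combine centroid cuts with a log-partition potential to minimize sums of low-dimensional nonsmooth functions. They treat one fixed objective and count the total number of calls. Our procedure handles an adaptively chosen sequence of objectives, which is what allows it to run inside an accelerated method.

\subsection{Basic definitions and notation}

The norm $\|\cdot\|$ is Euclidean, and $B(u,\delta)$ is the closed ball with center $u$ and radius $\delta$. For a convex function $G$ with (sub)gradient $G'(w)$, we write $\ell_G(\cdot\,;w):=G(w)+\inner{G'(w)}{\cdot-w}$. An $\beps$-solution is a feasible point whose value exceeds the optimal value by at most $\beps$. A \emph{separation oracle} for a closed convex set $Q$, called at $w$, either confirms that $w\in Q$ or returns a closed halfspace $H\supset Q$ whose interior does not contain $w$. All constants in $\cO(\cdot)$ and $\Omega(\cdot)$ are absolute. We set $\ln_+t:=\max\{0,\ln t\}$ and
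\[
N_d(V):=d\ln(1+V/d).
\]
For $V>0$ and $c\ge1$, this function satisfies
\begin{equation}\label{eq:N}
\begin{gathered}
\min\{d,V\}\ln2\le N_d(V)\le V,\qquad N_d(cV)\le cN_d(V),\\
N_{d+1}(V)\le2N_d(V),\qquad N_d(V^2/d)\le 2N_d(V).
\end{gathered}
\end{equation}

\section{An amortized bundle procedure}\label{sec:AB}

After recalling some facts on log-concave distributions, this section describes the amortized bundle (AB) procedure and proves the inequality on which the rest of the paper relies.

\subsection{Review of log-concave distributions}

One-dimensional marginals of log-concave densities are log-concave. The first lemma follows from standard estimates in \cite{LV}, and its short proof is in the Appendix.

\begin{lemma}\label{lem:1d}
Let $Y$ be a real random variable with a log-concave density, mean $0$ and variance $1$. Then:
\begin{itemize}
\item[(a)] $\Pr(Y\le1/4)\le e^{-0.12}$;
\item[(b)] $\ln\E e^{\beta Y}\le\beta^2$ whenever $|\beta|\le1/8$.
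\end{itemize}
\end{lemma}

The second lemma states a special case of the Brascamp--Lieb inequality \cite{BL}, and \v{S}id\'ak's inequality \cite{sidak}.

\begin{lemma}\label{lem:gauss}
Let $\pi_\sigma$ be the centered Gaussian measure on $\R^d$ with covariance $\sigma^2I$. Then:
\begin{itemize}
\item[(a)] any translate of $\pi_\sigma$, conditioned on a convex set with nonempty interior, has covariance at most $\sigma^2I$;
\item[(b)] for slabs $S_i=\{v:|\inner{n_i}{v}|\le\delta\}$, $i=1,\dots,J$, we have $\pi_\sigma(\bigcap_iS_i)\ge\prod_i\pi_\sigma(S_i)$.
\end{itemize}
\end{lemma}

\subsection{The algorithm}

Let $Q\subset\R^d$ be a closed convex set with a separation oracle. The parameters of AB are a center $w_0\in\R^d$, radii $R\ge\delta>0$, a temperature $\tau>0$, and a tolerance $\eta\ge0$. We assume that $Q$ contains a ball of radius $\delta$, and we set
\begin{equation}\label{eq:par}
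N:=N_d(R^2/\delta^2)\ge\ln2,\qquad \sigma^2:=\frac{R^2}{4N}.
\end{equation}
The state of AB consists of a polyhedron $P\supset Q$, which is the bundle, and an affine function $\Lambda$. Initially $P=\R^d$ and $\Lambda=0$. \emph{The state is kept from one call of AB to the next.} It defines a probability distribution $\nu$ on $P$ with density proportional to
\[
\exp\left(-\frac{\|w-w_0\|^2}{2\sigma^2}-\frac{\Lambda(w)}{\tau}\right).
\]
This is a translate of $\pi_\sigma$ conditioned on $P$. With $m$ and $\Sigma$ denoting its mean and covariance, let
\[
E(\rho):=\{m+\rho\,\Sigma^{1/2}v:\|v\|\le1\}.
\]

\begin{algorithm}[H]
\caption{One call of AB}\label{alg:AB}
\begin{algorithmic}
\REQUIRE a convex function $G:\R^d\to\R$; set $r=1$, $w=0$ and $\Gamma=0$
\WHILE{$r>0$}
\STATE {\bf 1.} For the current state, choose a compact convex set $C$ with $E(1/8)\subset C\subset E(1/4)$. Find a point $p\in C$ and an affine function $\ell$ such that
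\begin{equation}\label{eq:trial}
\ell\le G\ \text{ on }\R^d,\qquad G(p)\le\min_C\ell+\eta;
\end{equation}
\STATE {\bf 2.} Call the separation oracle at $p$;
\STATE {\bf 3a.} (null step) If it returns a halfspace $H$, replace $P$ by $P\cap H$;
\STATE {\bf 3b.} (serious step) Otherwise, let $\omega=\max_C\ell-\min_C\ell$ and $t=\min\{r,\tau/(64\omega)\}$, with $t=r$ if $\omega=0$, and update
\[
\Lambda\leftarrow\Lambda+t\ell,\qquad \Gamma\leftarrow\Gamma+t\ell,\qquad w\leftarrow w+tp,\qquad r\leftarrow r-t.
\]
\ENDWHILE
\STATE {\bf return} $(w,\Gamma)$.
\end{algorithmic}
\end{algorithm}

Step 1 is a trust-region subproblem that does not involve the oracle of $Q$. The choice $C=E(1/4)$ makes AB deterministic, and the slack between the two ellipsoids allows approximate values of $m$ and $\Sigma$. When $G$ is quadratic, we always let $p$ minimize $G$ over $C$ and take $\ell=\ell_G(\cdot\,;p)$. Then \eqref{eq:trial} holds with $\eta=0$.

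The weights $t$ in one call sum to one. Hence the output satisfies $w\in Q$, and $\Gamma$ is an affine minorant of $G$. We call the serious step that ends a call \emph{final}.

\subsection{Complexity analysis}

We use the potential
\[
W:=-\tau\ln\int_{P-w_0}\exp\left(-\frac{\Lambda(w_0+v)}{\tau}\right)d\pi_\sigma(v),
\]
which is initially zero. The next two lemmas bound it from below and from above.

\begin{lemma}\label{lem:step}
A null step increases $W$ by at least $0.12\tau$. A serious step changes $W$ by at least $t[G(p)-\eta]$, and by at least $t[G(p)-\eta]+\tau/512$ if it is not final.
\end{lemma}

\begin{proof}
Let $\xi$ have the distribution $\nu$ in force before the step.

In a null step, write $H=\{w:\inner{a}{w}\le b\}$, so that $b\le\inner{a}{p}$. Let $Y=\inner{a}{\xi-m}/\|\Sigma^{1/2}a\|$. Since $p\in E(1/4)$, the event $\xi\in H$ implies $Y\le1/4$. The increase of $W$ is $-\tau\ln\nu(H)$, which is at least $0.12\tau$ by Lemma \ref{lem:1d}(a).

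In a serious step, let $\alpha=\|\Sigma^{1/2}\nabla\ell\|$ be the standard deviation of $\ell(\xi)$, and let $\beta=t\alpha/\tau$. The inclusions in step 1 give $\alpha/4\le\omega\le\alpha/2$. Therefore $\beta\le1/16$, and $\beta\ge1/32$ if the step is not final. By $E(1/8)\subset C$ and \eqref{eq:trial},
\[
\ell(m)=\min_{E(1/8)}\ell+\frac\alpha8\ge G(p)-\eta+\frac\alpha8.
\]
By Lemma \ref{lem:1d}(b), or trivially if $\alpha=0$, the change of $W$ is
\[
-\tau\ln\E e^{-t\ell(\xi)/\tau}\ge t\ell(m)-\tau\beta^2\ge t[G(p)-\eta]+\tau\beta\left(\frac18-\beta\right)\ge t[G(p)-\eta]+\frac{\tau\beta}{16}.
\]
Both claims about serious steps follow.
\end{proof}

\begin{lemma}\label{lem:upper}
Suppose that $J$ null steps have been made in total. For every $u$ with $B(u,\delta)\subset P$,
\[
W\le\Lambda(u)+\tau\left(\frac{2N\|u-w_0\|^2}{R^2}+\frac N2+0.05J\right).
\]
\end{lemma}

\begin{proof}
Let $n_1,\dots,n_J$ be the unit normals of the cuts, and let $S=\{v:|\inner{n_i}{v}|\le\delta\text{ for all }i\}$. Each cut contains $B(u,\delta)$, so $u+S\subset P$. Restricting the integral to the points of $u+S$ gives
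\[
e^{-W/\tau}\ge\exp\left(-\frac{\Lambda(u)}\tau-\frac{\|u-w_0\|^2}{2\sigma^2}\right)\int_Se^{-\inner{c}{v}}d\pi_\sigma(v),\qquad c:=\frac{\nabla\Lambda}{\tau}+\frac{u-w_0}{\sigma^2}.
\]
Since $S=-S$ and $\cosh\ge1$, the last integral is at least $\pi_\sigma(S)$.

Let $\sigma'=\delta/2$ and $q=R^2/(d\delta^2)$. By \eqref{eq:par}, we have $(\sigma/\sigma')^2=q/\ln(1+q)\in[1,1+q]$. Comparing the two densities pointwise yields
\[
\pi_\sigma(S)\ge(\sigma'/\sigma)^d\,\pi_{\sigma'}(S)\ge e^{-N/2}\pi_{\sigma'}(S).
\]
A standard normal variable lies in $[-2,2]$ with probability greater than $0.954>e^{-0.05}$. Hence Lemma \ref{lem:gauss}(b) gives $\pi_{\sigma'}(S)\ge e^{-0.05J}$. Taking logarithms and using $1/(2\sigma^2)=2N/R^2$ completes the proof.
\end{proof}

\begin{theorem}\label{thm:AB}
Let AB be called on convex functions $G_1,\dots,G_K$, each bounded below on $Q$ and possibly depending on the earlier outputs. Then every call terminates. Let $(w_k,\Gamma_k)$ be the outputs, $T\ge K$ the total number of separation calls, and $P$ the last polyhedron. For every $u$ with $B(u,\delta)\subset P$ and $\|u-w_0\|\le R$,
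\begin{equation}\label{eq:AB}
\sum_{k=1}^K[G_k(w_k)-\Gamma_k(u)]\le K\eta+\tau\left(\frac{5N}2-\frac{T-K}{512}\right).
\end{equation}
\end{theorem}

\begin{proof}
Consider any moment during or at the end of the $k$th call. Let $T'$ be the number of steps so far that are not final. Index the serious steps so far by $j$, with data $t_j,p_j,\ell_j$ and input function $G^{(j)}$. Then $\Lambda=\sum_jt_j\ell_j$ and $\sum_jt_j\le k$. Since $0.12-0.05\ge1/512$, Lemmas \ref{lem:step} and \ref{lem:upper} show that every $u$ with $B(u,\delta)$ in the current polyhedron satisfies
\begin{equation}\label{eq:anytime}
\sum_jt_j[G^{(j)}(p_j)-\ell_j(u)]+\frac{\tau T'}{512}\le k\eta+\tau N\left(\frac{2\|u-w_0\|^2}{R^2}+\frac12\right).
\end{equation}

To prove termination, fix $u$ with $B(u,\delta)\subset Q$, and suppose that the first $k-1$ calls have ended. In the $k$th call we have $p_j\in Q$ and $\ell_j\le G_k$, and the weights sum to at most one. Its contribution to the sum in \eqref{eq:anytime} is thus at least $\inf_QG_k-G_k(u)$. Hence $T'$ stays bounded and the call ends.

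After $K$ calls, $T'=T-K$ and $\Lambda=\sum_k\Gamma_k$. By convexity, $G_k(w_k)$ is at most the sum of $t_jG_k(p_j)$ over the $k$th call. Now \eqref{eq:AB} follows from \eqref{eq:anytime}.
\end{proof}

\begin{corollary}\label{cor:quad}
If, in addition, every $G_k$ is quadratic and $\eta=0$, then
\begin{equation}\label{eq:quad}
\sum_{k=1}^K\inner{\nabla G_k(w_k)}{w_k-u}\le\tau\left(\frac{5N}2-\frac{T-K}{512}\right).
\end{equation}
\end{corollary}

\begin{proof}
Since $\nabla G_k$ is affine, $\nabla\Gamma_k=\sum_jt_j\nabla G_k(p_j)=\nabla G_k(w_k)$, where the sum is over the $k$th call. Together with $\Gamma_k(w_k)\le G_k(w_k)$, this gives $\Gamma_k(u)\le G_k(w_k)+\inner{\nabla G_k(w_k)}{u-w_k}$. Substitute this into \eqref{eq:AB}.
\end{proof}

It is useful to compare \eqref{eq:quad} with the inexact proximal point frameworks. If $w_k$ minimized $G_k$ over $Q$, each term on the left would be nonpositive for all $u\in Q$. An HPE-type criterion relaxes this condition separately for each $k$. Inequality \eqref{eq:quad} controls only the sum, with the same $u$ in every term. In return, any lower bound on that sum is an upper bound on $T$.

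\section{Accelerated methods with a single bundle}\label{sec:acc}

We first consider the problem
\begin{equation}\label{eq:set}
F_*:=\inf\{F(w):w\in Q\}>-\infty,
\end{equation}
where $F:\R^d\to\R$ is differentiable and $Q$ is a closed convex set with a separation oracle. Problem \eqref{eq:prob} is reduced to it in Subsection \ref{subsec:main}. We make two assumptions.
\begin{itemize}
\item[(A1)] For a given orthogonal projection $\Pi$, the seminorm $|w|:=\|\Pi w\|$, and given $L>0$ and $\mu\in[0,L]$,
\[
\frac\mu2|w'-w|^2\le F(w')-\ell_F(w';w)\le\frac L2|w'-w|^2\qquad\forall w,w'\in\R^d.
\]
\item[(A2)] For given $w_0$, $\eps>0$ and $R\ge\delta>0$, there is an unknown point $u$ with $B(u,\delta)\subset Q$, $\|u-w_0\|\le R$ and $F(u)\le F_*+\eps$.
\end{itemize}
AB is run with these $w_0,R,\delta$, and $N$ is given by \eqref{eq:par}. In the terminology of \cite{liang}, we give a single-step and a multi-step implementation. The first is used when the gradient budget is smaller than $N$, and the second when it is larger.

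\subsection{The single-step implementation}

Let $A_0=0$ and $\theta_k=1+\mu A_k$, and define $a_k>0$ and $A_k$ for $k\ge1$ by
\begin{equation}\label{eq:ak}
A_k=A_{k-1}+a_k,\qquad La_k^2=\theta_{k-1}A_k.
\end{equation}
The following method is a standard ACG variant (cf.\ \cite{AT}) in which AB replaces the projection.

\begin{algorithm}[H]
\caption{Single-step accelerated AB}\label{alg:single}
\begin{algorithmic}
\REQUIRE let $K$ be the first index with $A_K\ge R^2/\eps$; set $\tau=\eps A_K/N$, $\eta=0$ and $y_0=w_0$
\FOR{$k=1,\dots,K$}
\STATE {\bf 1.} Set $\tz_k=(A_{k-1}y_{k-1}+a_kw_{k-1})/A_k$ and evaluate $\nabla F(\tz_k)$;
\STATE {\bf 2.} Obtain $w_k$ by calling AB on
\[
G_k(w)=a_k\left[\ell_F(w;\tz_k)+\frac\mu2|w-\tz_k|^2\right]+\frac{\theta_{k-1}}2|w-w_{k-1}|^2;
\]
\STATE {\bf 3.} Set $y_k=(A_{k-1}y_{k-1}+a_kw_k)/A_k$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:single}
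Under (A1) and (A2), Algorithm \ref{alg:single} finds a $4\eps$-solution $y_K$ of \eqref{eq:set} with $K$ gradients and at most $K+2048N$ separation calls. Moreover, $K\le1+2\sqrt{LR^2/\eps}$, and if $\mu>0$, then $K=\cO(\sqrt{L/\mu}\,[1+\ln_+(\mu R^2/\eps)])$.
\end{proposition}

\begin{proof}
For $w\in\R^d$, let $y=(A_{k-1}y_{k-1}+a_kw)/A_k$, so that $y-\tz_k=(a_k/A_k)(w-w_{k-1})$. By (A1) and \eqref{eq:ak},
\begin{equation}\label{eq:descent}
A_kF(y)\le A_k\ell_F(y;\tz_k)+\frac{\theta_{k-1}}2|w-w_{k-1}|^2\le A_{k-1}F(y_{k-1})+G_k(w).
\end{equation}
Since $A_0=0$, induction on $k$ shows that $y\in Q$ whenever $w\in Q$. So $G_k$ is bounded below on $Q$ by \eqref{eq:descent}, the $k$th call terminates, and $y_k\in Q$.

The quadratic $G_k$ has Hessian $\theta_k\Pi$. Expanding it at $w_k$ and using (A1), we get
\begin{align*}
G_k(w_k)&=G_k(u)-\frac{\theta_k}2|u-w_k|^2+\inner{\nabla G_k(w_k)}{w_k-u}\\
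&\le a_kF(u)+\frac{\theta_{k-1}}2|u-w_{k-1}|^2-\frac{\theta_k}2|u-w_k|^2+\inner{\nabla G_k(w_k)}{w_k-u}.
\end{align*}
Insert this into \eqref{eq:descent} with $w=w_k$, sum over $k$, and apply Corollary \ref{cor:quad} to obtain
\[
A_K[F(y_K)-F(u)]\le\frac{R^2}2+\tau\left(\frac{5N}2-\frac{T-K}{512}\right).
\]
We have $F(y_K)\ge F_*\ge F(u)-\eps$. The choices of $K$ and $\tau$ therefore give
\begin{equation}\label{eq:sandwich}
-\eps\le F(y_K)-F(u)\le\eps\left(3-\frac{T-K}{512N}\right).
\end{equation}
This proves both $F(y_K)\le F_*+4\eps$ and $T\le K+2048N$.

Finally, \eqref{eq:ak} implies $\sqrt{A_k}-\sqrt{A_{k-1}}\ge a_k/(2\sqrt{A_k})\ge1/(2\sqrt L)$, so $A_k\ge k^2/(4L)$. This gives the first bound on $K$. If $\mu>0$, it also shows that $A_k\ge1/\mu$ for $k\ge2\sqrt{L/\mu}$. The second bound then follows from $A_k\ge(1+\sqrt{\mu/L})A_{k-1}$, which is another consequence of \eqref{eq:ak}.
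\end{proof}

\subsection{The multi-step implementation via restart ACG}

Algorithm \ref{alg:single} makes at least one separation call per gradient. To remove this cost, we use the double acceleration of \cite{liang}, in which an accelerated outer loop restarts an inner ACG method. The subproblems take the contracted form of \cite{DN}. We need the following standard property of ACG \cite{nesterov05}, proved in the Appendix.

\begin{lemma}\label{lem:ACG}
Let $G:\R^d\to\R$ be convex and $L'$-smooth, and let $C$ be a known compact convex set of diameter at most $D$. With $j\ge1$ gradients of $G$, ACG finds $p\in C$ and an affine function $\ell\le G$ on $\R^d$ such that $G(p)\le\min_C\ell+2L'D^2/j^2$.
\end{lemma}

\begin{algorithm}[H]
\caption{Multi-step accelerated AB}\label{alg:multi}
\begin{algorithmic}
\REQUIRE set $K=\lceil N\rceil$, $a_k=k$, $A_k=k(k+1)/2$, $\tau=\eps A_K/N$, $\eta=\eps A_K/(2K)$, $y_0=w_0$ and $j=\lceil\sqrt{LR^2/\eps}/N\rceil$
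\FOR{$k=1,\dots,K$}
\STATE {\bf 1.} Obtain $(w_k,\Gamma_k)$ by calling AB on
\[
G_k(w)=A_kF\left(\frac{A_{k-1}y_{k-1}+a_kw}{A_k}\right)-A_{k-1}F(y_{k-1}),
\]
where each pair $(p,\ell)$ in \eqref{eq:trial} is computed by a new run of ACG with $j$ iterations;
\STATE {\bf 2.} Set $y_k=(A_{k-1}y_{k-1}+a_kw_k)/A_k$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Additive constants in $G_k$ do not affect the points generated by AB, so $F(y_{k-1})$ need not be evaluated.

\begin{proposition}\label{prop:multi}
Under (A1) and (A2), Algorithm \ref{alg:multi} finds a $4\eps$-solution $y_K$ of \eqref{eq:set} with at most $2050N$ separation calls and at most $2050(N+\sqrt{LR^2/\eps})$ gradients.
\end{proposition}

\begin{proof}
The function $G_k$ is $2L$-smooth because $a_k^2\le2A_k$. By Lemma \ref{lem:gauss}(a), every set $C$ in Algorithm \ref{alg:AB} has squared diameter at most $\sigma^2/4=R^2/(16N)$. The error in Lemma \ref{lem:ACG} is thus at most
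\[
\frac{LR^2}{4Nj^2}\le\frac{\eps N}4\le\frac{\eps(K+1)}4=\eta,
\]
so \eqref{eq:trial} holds. As before, induction shows that $G_k\ge A_kF_*-A_{k-1}F(y_{k-1})$ on $Q$ and that $y_k\in Q$.

By construction, $\sum_kG_k(w_k)=A_KF(y_K)$. By convexity, $\Gamma_k(u)\le G_k(u)\le a_kF(u)$. Hence the left side of \eqref{eq:AB} is at least $A_K[F(y_K)-F(u)]$, and \eqref{eq:sandwich} holds again. So $y_K$ is a $4\eps$-solution, and $T\le K+2048N\le2050N$ because $N\ge1/2$. The number of gradients is $jT$.
\end{proof}

\begin{theorem}\label{thm:set}
Under (A1) and (A2), a $4\eps$-solution of \eqref{eq:set} can be found with $\cO(1+\sqrt{LR^2/\eps})$ gradients and $\cO(N_d(R^2/\delta^2))$ separation calls.
\end{theorem}

\begin{proof}
Use Proposition \ref{prop:single} if $\sqrt{LR^2/\eps}\le N$, and Proposition \ref{prop:multi} otherwise.
\end{proof}

For example, suppose that $B(c,\rho)\subset Q\subset B(w_0,R)$ for an unknown point $c$, and that $F$ varies by at most $\Delta\ge\eps$ on $Q$. Let $w_*$ be a minimizer. Then (A2) holds with $u=w_*+(\eps/\Delta)(c-w_*)$ and $\delta=\rho\eps/\Delta$. The accelerated gradient bound is therefore attained with $\cO(d\ln(2R\Delta/(\rho\eps)))$ separation calls in total, and the output is exactly feasible.

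\subsection{Complexity for the composite problem}\label{subsec:main}

We now return to \eqref{eq:prob}. The following lemma reduces it to \eqref{eq:set}.

\begin{lemma}\label{lem:epi}
Suppose that $f$ is $\mu$-strongly convex with $\mu\ge0$, and let $\eps>0$. With $M'=\max\{M,\eps/R\}$, define
\[
Q=\{(x,s)\in\R^{n+1}:h(x)\le h(x_0)+M's\},\qquad F(x,s)=f(x)+h(x_0)+M's.
\]
Then:
\begin{itemize}
\item[(a)] $F_*=\phi_*$, and $\phi(x)\le F(x,s)$ on $Q$;
\item[(b)] once $h(x_0)$ is known, a separation call costs one call to $h$;
\item[(c)] (A1) holds with $\Pi(x,s)=(x,0)$, and (A2) holds with $w_0=(x_0,0)$, $\delta=\eps/(2M')$, and $3R$ in place of $R$. The corresponding $N$ is $\cO(1+N_n(M^2R^2/\eps^2))$.
\end{itemize}
\end{lemma}

\begin{proof}
Statement (a) and assumption (A1) are immediate. If $(x,s)\notin Q$, then the halfspace $\{(x',s'):\ell_h(x';x)\le h(x_0)+M's'\}$ contains $Q$ but not $(x,s)$. This proves (b).

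For (A2), take $u=(x_*,[h(x_*)-h(x_0)+\eps]/M')$. Then $F(u)=\phi_*+\eps$ and $\|u-w_0\|\le\sqrt2R+\eps/M'\le3R$. The constraint defining $Q$ has slack $\eps$ at $u$, and a displacement of length $\delta$ changes the slack by at most $2M'\delta=\eps$. Hence $B(u,\delta)\subset Q$. Finally, $\delta\le R$ and $N=N_{n+1}(36\max\{1,M^2R^2/\eps^2\})$, so the last claim follows from \eqref{eq:N}.
\end{proof}

Combining this reduction with Theorem \ref{thm:set} answers the question raised in the Introduction.

\begin{theorem}\label{thm:main}
Let $f:\R^n\to\R$ be convex and $L$-smooth, let $h:\R^n\to\R$ be convex and $M$-Lipschitz, and suppose that \eqref{eq:prob} has a minimizer in $B(x_0,R)$. Given $x_0$, $L$, $M$, $R$ and $0<\beps\le MR$, a deterministic method finds an $\beps$-solution with
\[
\cO\left(1+\sqrt{\frac{LR^2}{\beps}}\right)\text{ calls to }f\qquad\text{and}\qquad\cO\left(n\ln\left(1+\frac{M^2R^2}{n\beps^2}\right)\right)\text{ calls to }h.
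\]
\end{theorem}

\begin{proof}
Apply Lemma \ref{lem:epi} and Theorem \ref{thm:set} with $\mu=0$ and $\eps=\beps/4$. By \eqref{eq:N}, the number of calls to $h$ is $\cO(1+N_h)$, and $N_h\ge\ln2$ because $\beps\le MR$.
\end{proof}

Classical lower bounds show that Theorem \ref{thm:main} is tight. For $h=0$ and quadratic $f$, every deterministic method needs $\Omega(\min\{n,\sqrt{LR^2/\beps}\})$ calls to $f$ in the worst case, once this minimum exceeds an absolute constant \cite{NY,nemirovski92}. The bound for $h$ goes back to \cite{NY}. Since our queries are not confined to a bounded set, we include a proof in the Appendix.

\begin{proposition}\label{prop:lower}
Let $f=0$ and $V=M^2R^2/\beps^2\ge10$. Every deterministic method that finds an $\beps$-solution for all $h$ as in Theorem \ref{thm:main} and all first-order oracles for $h$ makes $\Omega(N_n(V))$ calls to $h$ in the worst case.
\end{proposition}

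In each lower bound the other function is zero, so extra calls to the other oracle cannot help. Thus the count for $h$ is optimal in every dimension, and both counts are optimal when $n\ge\sqrt{LR^2/\beps}$.

Under strong convexity, restarting AB each time the error is halved would cost an extra logarithm. We avoid it by restarting only as long as the dimension-free bound is the better one.

\begin{theorem}\label{thm:strong}
In the setting of Theorem \ref{thm:main}, suppose that $f$ is $\mu$-strongly convex for a known $\mu>0$. Let $K_\mu=\sqrt{L/\mu}\,[1+\ln_+(\mu R^2/\beps)]$ and $V=M^2/(\mu\beps)$. Then an $\beps$-solution can be found with $\cO(K_\mu)$ calls to $f$ and $\cO(K_\mu+N_n(V))$ calls to $h$.
\end{theorem}

\begin{proof}
Let $\eps_*=\max\{\beps,M^2/(\mu n)\}$ and $R_i=2^{-i}R$. Stage $i=0,1,\dots$ starts from a point within $R_i$ of $x_*$. It applies Lemma \ref{lem:epi} and Algorithm \ref{alg:single} with a fresh state of AB.

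While $\mu R_i^2>\eps_*$, use $\eps=\mu R_i^2/32$. The output has error at most $\mu R_i^2/8$, so it lies within $R_{i+1}$ of $x_*$. By Proposition \ref{prop:single} and \eqref{eq:N}, the stage makes $\cO(\sqrt{L/\mu})$ calls to $f$ and $\cO(\sqrt{L/\mu}+M^2/(\mu R_i)^2)$ calls to $h$. There are $\cO(1+\ln_+(\mu R^2/\beps))$ such stages. The terms $M^2/(\mu R_i)^2$ form a geometric sequence, and their sum is
\[
\cO(M^2/(\mu\eps_*))=\cO(\min\{n,V\})=\cO(N_n(V)).
\]

At the first $i$ with $\mu R_i^2\le\eps_*$, run one last stage with $\eps=\beps/4$. It makes $\cO(K_\mu)$ calls to $f$. Since $M^2R_i^2/\beps^2\le V\eps_*/\beps=\max\{V,V^2/n\}$, it makes $\cO(K_\mu+N_n(V))$ calls to $h$ by \eqref{eq:N}.
\end{proof}

\section{Connections with conditional gradient sliding}\label{sec:lmo}

This section applies AB in the dual space. Consider $f_*:=\min_{x\in X}f(x)$, where the set $X$ is given by a linear optimization oracle, which returns a maximizer of $\inner{v}{\cdot}$ over $X$ for any $v$. Let $D$ bound the diameter of $X$. For $0<\Delta\le LD^2$, conditional gradient sliding \cite{LZ} finds a $\Delta$-solution with $\cO(\sqrt{LD^2/\Delta})$ gradients and $\cO(LD^2/\Delta)$ linear optimizations. Dimension-dependent bounds that are logarithmic in the accuracy are studied in \cite{loglmo}. We obtain such a term while keeping the dimension-free gradient count.

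\begin{theorem}\label{thm:lmo}
Let $f:\R^n\to\R$ be convex and $L$-smooth, and let $X$ be a nonempty compact convex set of diameter at most $D$. Given $L$, $D$ and $\beps$ with $V=LD^2/\beps\ge1$, an $\beps$-solution in $X$ can be found with $\cO(\sqrt V)$ gradients and $\cO(\sqrt V+N_n(V))$ linear optimizations. If $n\ge\sqrt V$, the latter bound is $\cO(N_n(V))$.
\end{theorem}

\begin{proof}
The last sentence follows from \eqref{eq:N}. If $V\le n$, conditional gradient sliding already has the stated bounds. Assume that $V>n$, and use that method to find a $\Delta$-solution $x_0\in X$ with $\Delta=LD^2/n$. This takes $\cO(\sqrt n)$ gradients and $\cO(n)$ linear optimizations, which is within both budgets. Translate the problem so that $x_0=0$, and put $\eps=\beps/5$. Note that $\eps\le\Delta\le LD^2$, and hence $\eps/D\le\sqrt{L\Delta}$.

\emph{The method.} We run AB on the cone
\[
Q=\{(v,s)\in\R^{n+1}:\inner{v}{x}\le Ds\ \text{ for all }x\in X\},
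\]
which contains balls of every radius. One linear optimization in direction $v$, with answer $x$, either confirms $(v,s)\in Q$ or gives the cut $\{(v',s'):\inner{v'}{x}\le Ds'\}$. Let $v_0=-\nabla f(0)$, and compute $s_0=\max_{x\in X}\inner{v_0}{x}/D$ with one call. Take
\[
w_0=(v_0,s_0),\qquad R=3\sqrt{L\Delta},\qquad\delta=\eps/(2D).
\]
Then $N=N_{n+1}(900V^2/n)=\cO(N_n(V))$ by \eqref{eq:N}. Define $a_k$ and $A_k$ by \eqref{eq:ak} with $\mu=0$, and let $K=\cO(\sqrt V)$ be the first index with $A_K\ge D^2/\eps$. Set $\tau=\eps A_K/N$, $\eta=0$ and $y_0=z_0=0$.

For $k=1,\dots,K$, let $\tz_k=(A_{k-1}y_{k-1}+a_kz_{k-1})/A_k$, and obtain $(v_k,s_k)\in Q$ by calling AB on
\[
G_k(v,s)=a_kDs+\frac12\|z_{k-1}-a_k(\nabla f(\tz_k)+v)\|^2.
\]
This function is nonnegative on $Q$ because $0\in X$. Then set
\[
z_k=z_{k-1}-a_k(\nabla f(\tz_k)+v_k),\qquad y_k=(A_{k-1}y_{k-1}+a_kz_k)/A_k.
\]

\emph{The basic inequality.} Let $x_*$ minimize $f$ over $X$. As in \eqref{eq:descent}, and then by the definition of $z_k$,
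\begin{align*}
A_kf(y_k)-A_{k-1}f(y_{k-1})&\le a_k\ell_f(z_k;\tz_k)+\frac12\|z_k-z_{k-1}\|^2\\
&=a_k\ell_f(x_*;\tz_k)+a_k\inner{v_k}{x_*-z_k}+\frac12\|x_*-z_{k-1}\|^2-\frac12\|x_*-z_k\|^2.
\end{align*}
Summing, and using $\inner{v_k}{x_*}\le Ds_k$, we get
\[
A_K[f(y_K)-f_*]\le\frac{D^2}2+\sum_{k=1}^Ka_k(Ds_k-\inner{v_k}{z_k}).
\]
Now $\nabla G_k(v_k,s_k)=a_k(-z_k,D)$ and $\sum_ka_kz_k=A_Ky_K$. By Corollary \ref{cor:quad}, every $u=(v,s)$ with $B(u,\delta)\subset P$ and $\|u-w_0\|\le R$ therefore satisfies
\begin{equation}\label{eq:dual}
f(y_K)+\inner{v}{y_K}-Ds-f_*\le\eps\left(3-\frac{T-K}{512N}\right).
\end{equation}

\emph{The choice of $u$.} Let $\hat X\subset X$ be the convex hull of $0$ and all oracle answers, and let $\hat x$ minimize $f$ over $\hat X$. Take $v=-\nabla f(\hat x)$ and $s=(\inner{v}{\hat x}+\eps)/D$. By optimality, $\hat x$ maximizes $\inner{v}{\cdot}$ over $\hat X$. So every cut has slack at least $\eps$ at $u$. Its normal $(x,-D)$ has norm at most $2D$, and hence $B(u,\delta)\subset P$. By smoothness and $0\in\hat X$,
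\[
\|v-v_0\|^2\le2L[f(0)-\ell_f(0;\hat x)]\le2L[f(0)-f(\hat x)]\le2L\Delta.
\]
The support function of $\hat X$ is $D$-Lipschitz and equals $Ds_0$ at $v_0$, so $|s-s_0|\le\|v-v_0\|+\eps/D$. It follows that $\|u-w_0\|\le\sqrt2\|v-v_0\|+\eps/D\le R$.

By convexity, the left side of \eqref{eq:dual} at this $u$ is at least $f(\hat x)-f_*-\eps\ge-\eps$. We conclude that $f(\hat x)\le f_*+4\eps$ and $T\le K+2048N$. Finally, the polytope $\hat X$ is known. By Lemma \ref{lem:ACG}, another $\cO(\sqrt V)$ gradients give a point of $\hat X$ with value at most $f(\hat x)+\eps\le f_*+\beps$, with no further call to the oracle of $X$.
\end{proof}

\section{Concluding remarks}

This paper shows that the accelerated gradient bound for a smooth term and the cutting-plane bound for a nonsmooth term can be attained by one method. The reason is that an accelerated method needs its proximal steps to be accurate only in aggregate, and one bundle can supply this accuracy for the whole run.

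Three questions remain. First, we have counted only oracle calls. AB needs the mean and covariance of a truncated Gaussian to constant relative accuracy. These can be estimated by sampling, as in \cite{BV,LV}, but we have not analyzed the arithmetic cost, and our constants are large. A version based on a volumetric center \cite{vaidya} might be much cheaper. Second, our methods require the problem constants, and it would be useful to remove this requirement as \cite{WOZL} does for gradient sliding. Third, when $n$ is much smaller than $\sqrt{LR^2/\beps}$, the accelerated gradient bound is not optimal even for $h=0$. We do not determine the optimal pair of counts in that regime.

\appendix

\section{Deferred proofs}

\begin{proof}[Proof of Lemma \ref{lem:1d}]
We use three facts from \cite[Section 5]{LV}: $\Pr(Y\ge0)\ge1/e$, the density of $Y$ is at most $1$, and $\Pr(|Y|>t)\le e^{1-t}$ for $t\ge0$. The first two give $\Pr(Y\le1/4)\le1-1/e+1/4<e^{-0.12}$. The third gives $\E|Y|^k\le e\,k!$. Hence, for $|\beta|\le1/8$,
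\[
\E e^{\beta Y}\le1+\frac{\beta^2}2+\frac{e|\beta|^3}{1-|\beta|}\le1+\beta^2\le e^{\beta^2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:ACG}]
Let $b_i=i/(2L')$ and $B_i=\sum_{l\le i}b_l=i(i+1)/(4L')$, so that $L'b_i^2\le B_i$. Choose $p_0=v_0\in C$. For $i\ge1$, set $\tilde p_i=(B_{i-1}p_{i-1}+b_iv_{i-1})/B_i$. Let $v_i$ attain
\[
m_i:=\min_{v\in C}\left\{\sum_{l=1}^ib_l\ell_G(v;\tilde p_l)+\frac12\|v-v_0\|^2\right\},
\]
and set $p_i=(B_{i-1}p_{i-1}+b_iv_i)/B_i\in C$. We claim that $B_iG(p_i)\le m_i$. This is trivial for $i=0$. If it holds for $i-1$, then strong convexity, convexity and smoothness give in turn
\begin{align*}
m_i&\ge B_{i-1}G(p_{i-1})+\frac12\|v_i-v_{i-1}\|^2+b_i\ell_G(v_i;\tilde p_i)\\
&\ge B_i\ell_G(p_i;\tilde p_i)+\frac{B_i^2}{2b_i^2}\|p_i-\tilde p_i\|^2\ge B_iG(p_i).
\end{align*}
Take $p=p_j$ and $\ell=\sum_{l\le j}b_l\ell_G(\cdot\,;\tilde p_l)/B_j$. Then $\ell\le G$ and $G(p)\le\min_C\ell+D^2/(2B_j)$, which proves the lemma.
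\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:lower}]
Take $x_0=0$. Let $m=\min\{n,\lfloor V/10\rfloor\}$ and $q=1+\lfloor\log_{1024}(V/(10m))\rfloor$. If $m<n$, then $m\ge V/20$. Otherwise $q=\Omega(\ln(1+V/n))$. In both cases $mq=\Omega(N_n(V))$. We treat the output of the method as one more query, and show that $mq$ queries need not include an $\beps$-solution.

The function $h$ will depend only on the first $m$ coordinates, and $\|\cdot\|_\infty$ refers to these. Put
\[
\rho_l=4^{-l}R/\sqrt m,\qquad M_l=8^{-l}M,\qquad b_l=M_l\rho_l/3,\qquad c_0=0.
\]
Divide the queries into rounds $l=0,\dots,q-1$ of $m$ queries each. Round $l$ begins by creating the piece $\psi_l(x)=b_l+M_l(\|x-c_l\|_\infty-\rho_l)$. At a query $\bar x$, choose the coordinate $i\le m$ with the largest $|\bar x_i-c_{l,i}|$ among those not yet chosen in this round. Take a sign $\zeta_i\in\{-1,1\}$ with $\zeta_i(\bar x_i-c_{l,i})\ge0$, and create the piece $b_l+M_l\zeta_i(x_i-c_{l,i})$. Answer with the value and a subgradient of the maximum of all pieces created so far. At the end of the round, set $c_{l+1}=c_l-\rho_l\zeta/2$. Let $h$ be the maximum of all pieces. It is convex and $M$-Lipschitz.

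We check that the answers are valid for $h$. All pieces of round $l$ are at most $U_l(x):=b_l+M_l\|x-c_l\|_\infty$. If $\|x-c_l\|_\infty=t\rho_l$, then
\[
U_{l+1}(x)\le M_l\rho_l\left(\frac7{96}+\frac t8\right)\le M_l\rho_l\max\left\{\frac13,t-\frac23\right\}=\max\{b_l,\psi_l(x)\}\le U_l(x).
\]
The value returned at a query $\bar x$ of round $l$ is at least $\max\{b_l,\psi_l(\bar x)\}$, so it dominates all pieces of later rounds at $\bar x$. By the choice of $i$, it also dominates the later pieces of round $l$. Hence it equals $h(\bar x)$, and the returned vector is a subgradient of $h$. In particular, every query has value at least $b_{q-1}\ge\sqrt{10}\,\beps/3>\beps$.

On the other hand, all pieces of round $l$ equal $b_l-M_l\rho_l/2$ at $c_{l+1}$, and $\|c_q-c_{l+1}\|_\infty\le\rho_l/6$. Therefore $h(c_q)\le0$. Since $\psi_0(x)>0$ when $\|x\|_\infty\ge\rho_0$, the function $h$ has a minimizer in $B(0,R)$. Its minimum is nonpositive, so no query is an $\beps$-solution.
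\end{proof}

\end{document}
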